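\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}_0}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Masking Limits of Robust Sure Screening\\ for Non-polynomial Dimensional\\ Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable screening in ultra-high dimensional generalized linear models when a fixed proportion $\eps<1$ of the observations are arbitrary outliers, in both the covariates and the response. Such outliers can hide any given weak signal, so we ask how many variables one contaminating distribution can hide. For rules that threshold a marginal statistic, robust or not, the answer is nearly all of them. For a box-constrained lasso we show that it is only $O(n^{2\kappa})$, assuming standardized Gaussian covariates with finite-range dependence, boundedly many important variables with bounded coefficients, marginal signals of order at least $n^{-\kappa}$, and $\log p=o(n^{1-2\kappa})$. No procedure improves this count by more than a logarithmic factor. A finite-sample version needs no normality. For locally dependent Gaussian covariates and weak signals, we then find the exact constant in the smallest signal that can be screened when the outliers cannot narrow an important variable down to fewer than about $p^u$ candidates, for every $0<u\le1$. At $u=1$ this boundary is attained in $O(np)$ operations, and in the linear model it is given by Huber's least favorable Fisher information. For $u<1$ it is attained by an exhaustive procedure, and within a factor of two in $O(np)$ operations.
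\end{abstract}

\section{Introduction}

In a generalized linear model (GLM) with canonical link, the response $Y$ has, given the covariates $\X=(X_1,\ldots,X_p)^T$, the density
\begin{equation}\label{glm}
f(y;\theta)=\exp\{y\theta-b(\theta)+c(y)\},\qquad \theta=\beta_0+\X^T\bb .
\end{equation}
We take $b$ to be finite on $\mathbb R$ with $b''>0$, as in normal, logistic and Poisson regression. When $\log p$ grows like a power of the sample size $n$, an analysis usually starts by reducing the covariates to a small set $\Mh$. The reduction has the sure screening property if $\Mh$ contains the true model $\M=\{j:\beta_j\ne0\}$ with probability tending to one. Sure independence screening (SIS) ranks the covariates by their marginal association with $Y$ (Fan and Lv, 2008). Under suitable conditions it retains all marginal signals of order $n^{-\kappa}$ when $\log p=o(n^{1-2\kappa})$, using $O(n^{2\kappa})$ variables for weakly dependent designs (Fan and Song, 2010).

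Since SIS is sensitive to outliers, robust marginal statistics have been proposed, such as rank correlation (Li et al., 2012) and minimum density power divergence estimators (Ghosh and Thoresen, 2021). Our starting point is the DPD-SIS for GLMs of Ghosh, Ponzi, Sandanger and Thoresen (2023). They study sure screening for uncontaminated samples, and support robustness by influence functions and simulations. The recent extension to mixed models (Ghosh and Thoresen, 2026) adds a breakdown analysis of the marginal estimators. The question behind this line of work remains: can signals of order $n^{-\kappa}$ be screened when a fixed proportion $\eps$ of the sample is actually contaminated?

Minimax theory suggests that they cannot. In the model $(1-\eps)P+\eps Q$ of Huber (1964), regression coefficients can be estimated only to within order $\eps$ (Chen et al., 2018; Gao, 2020), and guarantees for robust sparse regression carry a corresponding term (Chen et al., 2013; Balakrishnan et al., 2017). Even with clean Gaussian covariates, the limit improves only to order $\eps/\sqrt{\log n}$ (Diakonikolas et al., 2026). Uncontaminated rates are known for oblivious outliers, but with corruption of the response alone (Bhatia et al., 2017; d'Orsi et al., 2021). A related separation between oblivious and adaptive contamination was found for mean testing by Canonne et al. (2023).

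The minimax lower bounds, however, tailor $Q$ to the true coefficients. The simulations of Ghosh et al. (2023) suggest a different question. There the outliers affect 150 unimportant covariates while only 99 variables are retained, so the important variables can be crowded out without being touched. A contaminating distribution is a serious threat to screening if it works against many possible locations of the signal. We therefore ask \emph{how many variables a single $Q$ can hide}, and obtain the following answers.

First, against any rule that thresholds a marginal statistic, one $Q$ hides nearly all $p$ variables (Theorem \ref{thm:marg}). Second, against a box-constrained lasso, every $Q$ hides only $O(n^{2\kappa})$ variables, for any fixed $\eps<1$ (Theorems \ref{thm:main} and \ref{thm:gauss}). This count is for Gaussian covariates with finite-range dependence and boundedly many important variables with bounded coefficients. Models avoiding the exceptional variables are screened at the signal strength, dimensionality and model size known for clean data. Third, no procedure reduces the count by more than a logarithmic factor (Theorem \ref{thm:cap}).

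Finally, we let the outliers carry partial information about $\M$. For locally dependent Gaussian covariates and weak signals, we determine the exact screening boundary as a function of $\eps$ and of the amount of this information (Theorem \ref{thm:sharp}). We know of no earlier sure screening guarantee at polynomially small signals under a fixed proportion of arbitrary outliers in the covariates. The proofs are collected in the Appendices.

\section{The Proposed BL-SIS for Contaminated GLMs}

Let $(\X_i,Y_i)$, $i=1,\ldots,n$, be an independent and identically distributed (IID) clean sample from (\ref{glm}). A \emph{contamination plan} consists of a set $O\subset\{1,\ldots,n\}$ and measurable maps $T_{ij}:\mathbb R\to\mathbb R$, which equal the identity for $i\notin O$. We observe
\[
y_i=T_{i0}(Y_i),\qquad x_{ij}=T_{ij}(X_{ij}),\quad j=1,\ldots,p .
\]
The plan may be random and may depend on $\bb$, but given $\bb$ it is independent of the clean sample. We speak of \emph{replacement} when the maps are constant for all $i\in O$. Huber's model is the replacement plan in which each row belongs to $O$ independently with probability $\eps$ and is then drawn from $Q$. General maps describe genuine observations with some entries shifted, rescaled, overwritten or mislabeled.

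We convert each $y_i$ to a label $a_i\in\{-1,1\}$ by a fixed rule, possibly randomized independently across rows. We also choose scores $g_j:\mathbb R\to[-1,1]$, and write $\boldsymbol g_j=(g_j(x_{ij}))_{i\le n}$ and $\boldsymbol a=(a_i)_{i\le n}$. Given a threshold $\tau>0$ and a target size $d$, put $\Lambda=n/(2\tau d)$ and compute
\begin{equation}\label{bl}
\widehat{\boldsymbol w}\in\arg\min_{\|\boldsymbol w\|_\infty\le\Lambda}\Big\{\tfrac12\Big\|\boldsymbol a-\sum_jw_j\boldsymbol g_j\Big\|^2+\tau\|\boldsymbol w\|_1\Big\},
\qquad \widehat{\boldsymbol r}=\boldsymbol a-\sum_j\widehat w_j\boldsymbol g_j .
\end{equation}
Box-constrained lasso screening, or BL-SIS, selects
\[
\Mh=\{j:|\ip{\widehat{\boldsymbol r}}{\boldsymbol g_j}|>\tau\}.
\]
The optimality conditions force $|\widehat w_j|=\Lambda$ for each selected $j$, and comparison with $\boldsymbol w=0$ gives $\tau\|\widehat{\boldsymbol w}\|_1\le n/2$. Hence
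\begin{equation}\label{size}
|\Mh|\le d\qquad\mbox{for every data set.}
\end{equation}

The box is so small that a few variables, including the important ones, hardly change the residual. Outliers that disturb many marginal scores, on the other hand, supply many regressors, and together these fit the disturbance away. Screening against a residual also underlies the ridge version of the method of Wang and Leng (2016), where its purpose is to handle correlated covariates.

\section{Sure Screening Property of the BL-SIS}

\subsection{Population level results: the failure of marginal rules}

Call a rule \emph{marginal} if it selects $j$ when a statistic of $(x_{ij},y_i)_{i\le n}$ exceeds a threshold. The statistic is the same for all $j$, and the threshold may depend on the responses. The threshold forms of SIS, rank screening and DPD-SIS are all marginal. Write $P_j$ for the law of $(\X,Y)$ when $\beta_j=\gamma$ is the only non-zero slope.

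\begin{theorem}\label{thm:marg}
Let the covariates be IID and $0<\eps<1$. Suppose that the law of $(X_j,Y)$ under $P_j$ is within total variation distance $\eps/(1-\eps)$ of the product of its marginals. For every non-empty $K\subset\{1,\ldots,p\}$ there is one distribution $Q$ such that, for every $j\notin K$, each marginal rule applied to a sample from $(1-\eps)P_j+\eps Q$ satisfies
\[
P(j\in\Mh)\le E|\Mh|/|K| .
\]
\end{theorem}

The hypothesis holds for all $|\gamma|$ below a positive constant. Thus a marginal rule with expected size at most $d$ misses each of $p-\lceil d/\alpha\rceil$ possible important variables with probability at least $1-\alpha$, whatever the sample size.

\subsection{Sample level results}

We use the following assumptions on the clean model, in which $a$ denotes the label of $Y$.
\begin{itemize}
\item[(A1)] $Eg_j(X_j)=0$ for all $j$, and $1/4\le P(a=1)\le3/4$.
\item[(A2)] There is a set $N\supset\M$ with $|N|\le\nu$ such that the law of $(\X_{\M},\X_{N^c})$ is within total variation distance $\iota$ of the product of its two marginals.
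\end{itemize}
The first part of (A1) requires known centers for the covariates. The second part is automatic if $P(a=1\mid Y=y)=1/2+\psi(y)/4$ with $|\psi|\le1$. Assumption (A2) is a local dependence condition; see Appendix A. The set $N$ is not known to the procedure, and dependence within $N^c$ is unrestricted.

The marginal signal of $X_j$ is $\mu_j=E[a\,g_j(X_j)]$. Let $\omega$ consist of the plan and the labels, and define
\begin{equation}\label{mij}
m_{ij}=E[g_j(x_{ij})\mid\omega]-\int g_j(T_{ij}(x))\,P_{X_j}(dx),\qquad D_j^2=\frac1n\sum_{i\in O}m_{ij}^2 .
\end{equation}
Here $D_j$ measures the signal left in the contaminated rows, possibly with the wrong sign. Under replacement, $D_j=0$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Fix $\eps<1$ and $\gamma>0$, and apply BL-SIS with
\[
\tau=\frac{(1-\eps)n\gamma}{10},\qquad d\ge\frac{100\,\nu}{(1-\eps)^2\gamma^2}.
\]
There are non-negative functions $\pi_1,\ldots,\pi_p$ with $\sum_j\pi_j(\omega)\le d$ for all $\omega$, determined by the law of $\X$ and the tuning and not depending on $\bb$, such that for every plan
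\[
P\Big(\mbox{some } j\in\M \mbox{ with } |\mu_j|\ge\gamma+\frac{2D_j}{1-\eps} \mbox{ is not in }\Mh\Big)\le E\sum_{j\in\M}\pi_j(\omega)+R_n,
\]
where $R_n=2p\exp\{-(1-\eps)^4n\gamma^2/1800\}+2n\iota+P(|O|>\eps n)$.
\end{theorem}

So the outliers have a total masking probability of $d$ to distribute among the $p$ variables. If $\bb$ is random and $P(j\in\M\mid\omega)\le1/m$ for all $j$, the first term is at most $d/m$. For general plans with $|O|\le\eps n$, Jensen's inequality bounds $ED_j^2$ by $\eps$ times the squared maximal correlation of $X_j$ and $Y$. Distortion of genuine rows therefore has a cost proportional to the strength of that dependence.

For Gaussian covariates we can use the usual signal condition. Let $\rho_j=\mbox{Cov}(\X^T\bb,X_j)$, so that $\mbox{Cov}(Y,X_j)=\rho_jEb''(\theta)$ in the three standard GLMs. Write $[x]_B=\max\{-B,\min(x,B)\}$.

\begin{theorem}\label{thm:gauss}
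Let $\X\sim N(0,\Sigma)$ with unit variances. Fix $\eps,\alpha\in(0,1)$, $0<\kappa<1/2$ and $c_0,C_0>0$, and suppose $\log p=o(n^{1-2\kappa})$. Let $\mathcal B$ be the class of models satisfying (A2) with given $\nu$ and $\iota=o(1/n)$, together with
\[
|\beta_0|\le C_0,\qquad \mbox{\rm Var}(\theta)\le C_0,\qquad \min_{j\in\M}|\rho_j|\ge c_0n^{-\kappa}.
\]
Then BL-SIS can be tuned, without reference to $Q$, so that $|\Mh|\le C\nu n^{2\kappa}$ and the following holds. For every $Q$ there is a set $\mathcal E(Q)$ of at most $C\nu^2n^{2\kappa}/\alpha$ variables such that, in Huber's model,
\[
P(\Mh\supset\M)\ge1-\alpha-o(1)
\]
uniformly over $Q$ and over all models in $\mathcal B$ with $\M\cap\mathcal E(Q)=\emptyset$. The constant $C$ depends only on $\eps,c_0,C_0$ and the response family.
\end{theorem}

\subsection{Optimality of the exceptional set}

For bounded $\nu$ the exceptional set has size $O(n^{2\kappa})=o(n)$, although $p$ may be exponentially large. The exponent cannot be lowered.

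\begin{theorem}\label{thm:cap}
Let $\X\sim N(0,I_p)$ with $p\ge n$. Fix $\beta_0$, $\eps\in(0,1)$, $c_0>0$ and $0<\kappa<1/2$, and put $\gamma=c_0n^{-\kappa}$ and $m=\lfloor\gamma^{-2}/\log^5n\rfloor$. For every procedure selecting at most $d=o(p)$ variables, there are a distribution $Q$ and a set of at least $m/2$ indices $j$, uniformly over which $P(j\in\Mh)\to0$ under $(1-\eps)P_j+\eps Q$.
\end{theorem}

\section{The Exact Screening Boundary: The ST-SIS}

We now ask for the exact price of contamination when the outliers are only partly informed about $\M$. Let $\bb$ be random, and assume the following for all of its values.
\begin{itemize}
\item[(B1)] $\X\sim N(0,\Sigma)$ with unit variances, where $\Sigma$ is non-random and has largest eigenvalue $\lambda$. The intercept $\beta_0$ is fixed, and $\bb^T\Sigma\bb\to0$ uniformly.
\item[(B2)] $n^{l_0}\le\log p\le n^l$ for some $0<l_0\le l<1$. Assumption (A2) holds with $n\iota\to0$. The model size satisfies $d\le n$ and $(\lambda+\nu)\,n\log n=o(d\log p)$.
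\item[(B3)] The plan is a replacement plan with $|O|\le(\eps+o_P(1))n$, for a fixed $\eps\in(0,1)$.
\end{itemize}
The customary size $d=\lfloor n/\log n\rfloor$ is allowed when $(\lambda+\nu)\log^2n=o(\log p)$.

In this section $\omega$ consists of the plan and all observed responses. For $0<u\le1$, we call the contamination \emph{$u$-blind} if
\[
P(\mathcal E\cap\M\ne\emptyset)\to0
\]
for every $u'<u$ and every sequence of sets $\mathcal E=\mathcal E_n(\omega)$ with at most $p^{u'}$ elements. In words, the outliers and the responses do not suffice to put an important variable on a shortlist of that length. If $\Sigma=I_p$ and the positions of the coefficients are uniformly random, Huber's model with any non-random $Q$ is $1$-blind.

\subsection{The boundary}

Let $h(y)=y-b'(\beta_0)$, and let $E_0$ denote expectation under $f_0=f(\cdot;\beta_0)$. Define $k>0$ and $I=I(\eps,u)$ by
\begin{equation}\label{info}
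I=(1-\eps)E_0[h]_k^2+\eps k^2,\qquad
(1-\eps)E_0(|h|-k)_+=\eps k+\sqrt{\eps(1-u)I}.
\end{equation}
After substituting for $I$, the left side of the second equation is continuous and non-increasing in $k$, and positive at zero. The right side increases continuously and strictly from $0$ to $\infty$. So the solution is unique, and $I(\eps,u)$ is non-decreasing in $u$. Put
\[
\gamma^*(\eps,u)=\sqrt{\frac{2\log p}{n\,I(\eps,u)}} .
\]

\begin{theorem}\label{thm:sharp}
Assume (B1)--(B3), and fix $u\in(0,1]$ and $\zeta\in(0,1)$. The procedures of Section \ref{sec:st} can be tuned, using $\eps,u,\zeta$ and $f_0$, so that (a) and (b) hold under every $u$-blind contamination.
\begin{itemize}
\item[(a)] If $\min_{j\in\M}|\rho_j|\ge(1+\zeta)\gamma^*(\eps,u)$, the exhaustive ST-SIS satisfies $P(\Mh\supset\M)\to1$.
\item[(b)] If $\min_{j\in\M}|\rho_j|\ge(1+\zeta)(1+\sqrt{1-u})\,\gamma^*(\eps,1)$, the same is true of the fast ST-SIS, which takes $O(np)$ operations.
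\item[(c)] Let $\Sigma=I_p$, and let $\bb$ have one non-zero entry, equal to $(1-\zeta)\gamma^*(\eps,u)$, at a uniformly random position. There is a $u$-blind Huber contamination under which every procedure selecting at most $d$ variables has $P(\Mh\supset\M)\to0$.
\end{itemize}
\end{theorem}

Thus $\gamma^*(\eps,u)$ is the exact boundary. The fast procedure attains it at $u=1$ and is within a factor of two for all $u$. The constant stays finite as $u\downarrow0$.

For the normal linear model and $u=1$, (\ref{info}) becomes $2\Phi'(k)/k-2\Phi(-k)=\eps/(1-\eps)$ and $I=(1-\eps)(2\Phi(k)-1)$. This is the least favorable Fisher information that Huber (1964) found for a single location parameter. At $\eps=0.1$ it gives $1/I\approx1.49$. So ten percent of $1$-blind outliers, arbitrary in all $p+1$ coordinates, cost at worst about 49 percent more observations. For logistic regression with $\beta_0=0$, the boundary is explicit for all $u$:
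\[
\gamma^*(\eps,u)=\frac{1+\sqrt{\eps(1-u)}}{1-\eps}\sqrt{\frac{8\log p}{n}} .
\]

\subsection{Sequentially trimmed screening}\label{sec:st}

Put $L=\log p$ and $\eta=\sqrt{2L/n}$. The procedure uses a bounded function $\psi$ and constants $\delta\in(0,1)$, $t>0$ and $B\ge1$. Set
\[
g(x)=[x]_B,\qquad v_i=\eta\psi(y_i),\qquad H=\frac{\delta dL}{4n},\qquad
\varphi(A)=\begin{cases}e^A,&A\le0,\\1+A,&A>0.\end{cases}
\]
For a set of rows $R$, let $\boldsymbol v_R$ agree with $\boldsymbol v=(v_i)$ on $R$ and vanish elsewhere. We keep a main \emph{account} with weight vector $\boldsymbol z=\boldsymbol v$, and some auxiliary accounts. The fast version has one auxiliary account, $\boldsymbol z=t\boldsymbol v$. The exhaustive version has the $2^n$ accounts $\boldsymbol z=t\boldsymbol v_R$. Each account holds $2p$ balances $A_{j\pm}$, all starting at $-L$, and its \emph{potential} is $\sum_{j,\pm}\varphi(A_{j\pm})$.

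The rows are read once, in order. In each account, row $i$ proposes the increments
\[
\Delta_{ij\pm}=\pm z_ig(x_{ij})-(z_i^2+\delta\eta^2)/2 .
\]
Divide the resulting change of potential by $H$ for the main account, and by $nH$ for an auxiliary account. Let $\Xi_i$ be the largest of these ratios. With IID standard logistic variables $\xi_i$, set
\[
f_i=1\{\Xi_i\le2+\xi_i/(2\log n)\}.
\]
The increments are applied when $f_i=1$, and the row is discarded otherwise. Sequentially trimmed SIS, or ST-SIS, retains the $d$ variables with the largest $|S_j|$, where
\[
S_j=\sum_if_iv_ig(x_{ij}).
\]

A row is thus discarded when it would add too much to many scores that are already large. Removing rows to restore a property of clean data is the filtering idea of Diakonikolas et al. (2019), and the capped exponential weights $\varphi'$ come from boosting (Domingo and Watanabe, 2000). The random thresholds limit what the decisions reveal about the important columns. This adapts an argument from adaptive data analysis (Dwork et al., 2015), applied here to columns instead of observations.

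\section{Discussion}

A robust marginal statistic does not protect a thresholding rule from a fixed proportion of outliers. Once the columns are used jointly, however, outliers can hide a signal of order $n^{-\kappa}$ only if they are aimed at a set of roughly $n^{2\kappa}$ variables containing it. Under the conditions of Section 4, outliers with only partial information change the required signal by the constant in (\ref{info}).

The results have several limits. They need known centers for the covariates and a marginal signal condition. Assumption (A2) is not useful for pervasive dependence such as equicorrelation. Theorems \ref{thm:gauss} and \ref{thm:cap} differ by a factor $\nu^2\log^5n$. The exact constant is proved for Gaussian covariates and weak signals, and we do not know whether it can be attained in polynomial time for every $u<1$. The numerical constants have not been optimized, and we make no claim about performance in small samples.

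\appendix

\section{Validation of Assumptions and Auxiliary Results}

\subsection{The dependence condition}

If the covariates form independent blocks of size at most $q$, then (A2) holds with $\nu=q|\M|$ and $\iota=0$. For a $q$-dependent sequence, take $\nu=(2q+1)|\M|$ and $\iota=0$. If the important and unimportant covariates are independent, take $\nu=|\M|$ and $\iota=0$.

We use (A2) through the coupling lemma of Berbee (1979). It states that, for random vectors $V$ and $W$, one can construct from them and independent randomness a copy $W^*$ of $W$ that is independent of $V$, with $P(W^*\ne W)$ equal to the total variation distance between $P_{V,W}$ and $P_V\otimes P_W$.

\begin{lemma}\label{lem:couple}
Under (A2), there are a copy $\X^0$ of $\X$ and a copy $\X'$ of $\X_{\M}$ such that $(\X^0,\X')$ is independent of $(\X_{\M},Y)$, $\X'$ is independent of $\X^0_{N^c}$, and
\[
P(\X^0_{N^c}\ne\X_{N^c})\le\iota,\qquad P(\X'\ne\X^0_{\M})\le\iota .
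\]
\end{lemma}

\begin{proof}
Since $Y$ depends on $\X$ only through $\X_{\M}$, the bound in (A2) also holds with $(\X_{\M},Y)$ in place of $\X_{\M}$. Berbee's lemma gives $\X^0_{N^c}$. Draw $\X^0_N$ from its conditional law given $\X^0_{N^c}$, using fresh randomness. A second application of the lemma, to $V=\X^0_{N^c}$ and $W=\X^0_{\M}$, gives $\X'$.
\end{proof}

We apply this construction independently to each row. The \emph{null data} have covariates $x^0_{ij}=T_{ij}(X^0_{ij})$, and the same responses and labels as the observed data. Given $\omega$, the $\X^0_i$ are IID copies of $\X$.

\subsection{Marginal signals for Gaussian covariates}

\begin{lemma}\label{lem:signal}
Let $\X$ be centered Gaussian with unit variances, let $\psi$ be bounded and non-decreasing, and put $M(t)=E[\psi(Y)\mid\theta=t]$. Then $M'(t)=\mbox{\rm Cov}(\psi(Y),Y\mid\theta=t)$ is continuous and non-negative. For every interval $\mathcal I$,
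\[
\big|E\,\psi(Y)[X_j]_B\big|\ge|\rho_j|\,\{P(|X_j|<B)-P(\theta\notin\mathcal I)\}\inf_{\mathcal I}M' .
\]
\end{lemma}

\begin{proof}
The formula for $M'$ follows by differentiating (\ref{glm}). Let $\phi_r$ be the bivariate normal density with the marginals of $(X_j,\theta)$ and covariance $r$. The derivative in $r$ of its distribution function is $\phi_r$. Hoeffding's covariance formula and Tonelli's theorem therefore give
\[
E\,\psi(Y)[X_j]_B=\mbox{Cov}(M(\theta),[X_j]_B)=\int_0^{\rho_j}\!\!\iint1\{|x|<B\}M'(t)\phi_r(x,t)\,dx\,dt\,dr .
\]
Restricting the inner integral to $t\in\mathcal I$ proves the bound.
\end{proof}

\subsection{A local expansion}

Suppose that $0<\gamma\le n^{-c}$ for some $c>0$. Taylor expansion of $b$ gives, uniformly over $|x|\le\log n$ and $|h(y)|\le\log n$,
\begin{equation}\label{expand}
\frac{f(y;\beta_0+\gamma x)}{f_0(y)}=\exp\{\gamma xh(y)+O(\gamma^2x^2)\}=1+\gamma xh(y)+O(\gamma^2\log^4n).
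\end{equation}
Since $b$ is finite on $\mathbb R$, all exponential moments of $Y$ are bounded uniformly over $|\theta-\beta_0|\le1$. For such $\theta$, the probability that $|h(Y)|>\log n$ therefore decays faster than every power of $n$. The same is true of the probability that a standard normal variable exceeds $\log n$ in absolute value.

\section{Proofs of Theorems \ref{thm:marg}--\ref{thm:cap}}

\subsection{Proof of Theorem \ref{thm:marg}}

We start from the two-point construction of Chen et al. (2018). Let $F_1$ be the law of $(X_j,Y)$ under $P_j$, let $F_0$ be the product of its marginals, and let $\Delta$ be their total variation distance. Define probability measures $Q_0$ and $Q_1$ by
\begin{align*}
\eps Q_0&=(1-\eps)(F_1-F_0)_++\{\eps-(1-\eps)\Delta\}F_0,\\
\eps Q_1&=(1-\eps)(F_0-F_1)_++\{\eps-(1-\eps)\Delta\}F_0 .
\end{align*}
Then $(1-\eps)F_0+\eps Q_0=(1-\eps)F_1+\eps Q_1$. In particular, $Q_0$ and $Q_1$ have the same response marginal.

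Under $Q$, draw $y$ from this marginal. Then draw the covariates independently, from $Q_0(\cdot\mid y)$ for indices in $K$ and from $Q_1(\cdot\mid y)$ for the others. This $Q$ does not depend on $j$. When $j\notin K$ is important, its column has the same joint law with the responses as each column in $K$. Hence $|K|\,P(j\in\Mh)=E|\Mh\cap K|\le E|\Mh|$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Let $\pi_j(\omega)$ be the conditional probability, given $\omega$, that BL-SIS selects $j$ from the null data. These functions do not involve $\bb$, and $\sum_j\pi_j\le d$ by (\ref{size}). Write $\boldsymbol g_j^0$ for the null score vectors and $\boldsymbol r^0$ for the null residual. We work on the event that $|O|\le\eps n$ and that both equalities of Lemma \ref{lem:couple} hold in all rows. Its complement has probability at most $P(|O|>\eps n)+2n\iota$.

\medskip\noindent\textbf{Step 1: Stability.}
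The optimality conditions of (\ref{bl}) say that $\widehat w_j$ is a subgradient of $\Lambda(|\cdot|-\tau)_+$ at $\ip{\widehat{\boldsymbol r}}{\boldsymbol g_j}$. Hence $\widehat{\boldsymbol r}$ minimizes
\[
\tfrac12\|\boldsymbol r-\boldsymbol a\|^2+\Lambda\sum_j(|\ip{\boldsymbol r}{\boldsymbol g_j}|-\tau)_+ ,
\]
and similarly for $\boldsymbol r^0$. Let $\widetilde{\boldsymbol r}$ minimize $\frac12\|\boldsymbol r-\boldsymbol a\|^2+\Pi(\boldsymbol r)$, where
\[
\Pi(\boldsymbol r)=\Lambda\sum_{j\notin N}(|\ip{\boldsymbol r}{\boldsymbol g^0_j}|-\tau)_+ .
\]
Thus $\widetilde{\boldsymbol r}$ is a function of $\omega$ and the $\X^0_{i,N^c}$.

All three objectives are $1$-strongly convex. Each of the first two differs from the third by a $\nu\Lambda\sqrt n$-Lipschitz function. Adding the strong convexity inequalities at two minimizers, as in Bousquet and Elisseeff (2002), shows that $\widehat{\boldsymbol r}$ and $\boldsymbol r^0$ both lie within $\nu\Lambda\sqrt n$ of $\widetilde{\boldsymbol r}$. The condition on $d$ reads $d\ge\nu n^2/\tau^2$, so $\nu\Lambda n\le\tau/2$. Consequently, for all $j$,
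\begin{equation}\label{stab}
|\ip{\widehat{\boldsymbol r}-\widetilde{\boldsymbol r}}{\boldsymbol g_j}|\le\tau/2,\qquad
|\ip{\boldsymbol r^0-\widetilde{\boldsymbol r}}{\boldsymbol g^0_j}|\le\tau/2 .
\end{equation}

\medskip\noindent\textbf{Step 2: The residual keeps the clean signal.}
Since $\boldsymbol a-\widetilde{\boldsymbol r}$ is a subgradient of $\Pi\ge0$ at $\widetilde{\boldsymbol r}$, every $\boldsymbol z$ with $\Pi(\boldsymbol z)=0$ satisfies
\begin{equation}\label{vi}
\ip{\boldsymbol a-\widetilde{\boldsymbol r}}{\boldsymbol z}\le\ip{\boldsymbol a-\widetilde{\boldsymbol r}}{\widetilde{\boldsymbol r}}\le n/4 .
\end{equation}
The choice $\boldsymbol z=0$ gives $\|\widetilde{\boldsymbol r}\|\le\sqrt n$.

Let $p_\pm=P(a=\pm1)$. For $i\notin O$ put $e_i=\pm1/(2p_\pm)$ according as $a_i=\pm1$, and for $i\in O$ put $e_i=0$. By (A1), $E[g_j(X_j)1\{a=\pm1\}]=\pm\mu_j/2$. Therefore
\[
m_{ij}=\mu_je_i\quad(i\notin O),\qquad |e_i|\le2,\qquad \ip{\boldsymbol a}{\boldsymbol e}\ge\tfrac23(1-\eps)n .
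\]
Take $\boldsymbol z=3\boldsymbol e/\{2(1-\eps)\}$. Given $\omega$, each $\ip{\boldsymbol z}{\boldsymbol g_j^0}$ is a sum of independent centered terms bounded by $3/(1-\eps)$. By Hoeffding's inequality, $\Pi(\boldsymbol z)=0$ except with probability $2|N^c|\exp\{-(1-\eps)^2\tau^2/(18n)\}$. In that case (\ref{vi}) yields
\begin{equation}\label{keep}
\ip{\widetilde{\boldsymbol r}}{\boldsymbol e}\ge\tfrac23(1-\eps)n-\tfrac16(1-\eps)n=\tfrac12(1-\eps)n .
\end{equation}

\medskip\noindent\textbf{Step 3: The important columns.}
For $j\in\M$, put $\boldsymbol g_j'=(g_j(T_{ij}(X'_{ij})))_i$, which equals $\boldsymbol g_j^0$ on our event. Condition on $\omega$ and all the $\X^0_{i,N^c}$. Then $\widetilde{\boldsymbol r}$ is fixed, the $2n$ entries of $\boldsymbol g_j$ and $\boldsymbol g'_j$ are independent, and $\boldsymbol g_j-\boldsymbol g'_j$ has mean $\boldsymbol m_j=(m_{ij})_i$. By Hoeffding's inequality,
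\begin{equation}\label{noise}
|\ip{\widetilde{\boldsymbol r}}{\boldsymbol g_j-\boldsymbol g'_j-\boldsymbol m_j}|\le\tau
\end{equation}
except with probability $2\exp\{-\tau^2/(4n)\}$. If $|\mu_j|\ge\gamma+2D_j/(1-\eps)$, then (\ref{keep}) and the Cauchy--Schwarz inequality give
\[
|\ip{\widetilde{\boldsymbol r}}{\boldsymbol m_j}|\ge\tfrac12(1-\eps)n|\mu_j|-nD_j\ge5\tau .
\]
Suppose also that $j$ is not selected from the null data. Then $|\ip{\widetilde{\boldsymbol r}}{\boldsymbol g_j^0}|\le3\tau/2$ by (\ref{stab}). Combining these bounds with (\ref{stab}) and (\ref{noise}),
\[
|\ip{\widehat{\boldsymbol r}}{\boldsymbol g_j}|\ge5\tau-\tau-\tfrac32\tau-\tfrac12\tau>\tau ,
\]
so $j\in\Mh$.

Some member of $\M$ is selected from the null data with probability at most $E\sum_{j\in\M}\pi_j(\omega)$. Since $|N^c|+|\M|\le p$, the Hoeffding bounds add up to at most the first term of $R_n$. \hfill$\square$

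\subsection{Proof of Theorem \ref{thm:gauss}}

Take $g_j(x)=[x]_1$ and $P(a=1\mid Y=y)=1/2+\tanh(y)/4$, so that (A1) holds. In Lemma \ref{lem:signal}, choose a compact $\mathcal I$ with $P(\theta\notin\mathcal I)\le0.1$ throughout $\mathcal B$. As $\tanh$ is strictly increasing, $M'>0$ on $\mathcal I$. Hence $|\mu_j|\ge c_1|\rho_j|$ for a constant $c_1>0$.

Apply Theorem \ref{thm:main} with $\gamma=c_0c_1n^{-\kappa}$, with $(1+\eps)/2$ in place of $\eps$, and with the smallest admissible integer $d$. Then $d\le C\nu n^{2\kappa}$, $D_j=0$, and $R_n\to0$ uniformly.

The selected set depends on the data only through the products $a_ig_j(x_{ij})$. In a clean row of the null data, the symmetry of $\X^0$ makes the law of these products independent of $a_i$. So $\bar\pi_j=E\pi_j(\omega)$ depends on $Q$, $\eps$, $\Sigma$ and the tuning, but not on $(\beta_0,\bb)$. Let $\mathcal E(Q)=\{j:\bar\pi_j>\alpha/\nu\}$. This set has at most $\nu d/\alpha$ elements. If $\M$ avoids it, then $\sum_{j\in\M}\bar\pi_j\le\alpha$, because $|\M|\le\nu$. \hfill$\square$

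\subsection{Proof of Theorem \ref{thm:cap}}

Let $P_0$ be the model with $\bb=0$, and put $\ell_j=dP_j/dP_0$. For a set $A$ of $m$ indices, define
\[
q_A=1-\frac{1-\eps}{\eps}\sum_{j\in A}(\ell_j-1),
\]
which has $P_0$-integral one. Let $G$ be the event that $|h(y)|$, all $|x_j|$ with $j\in A$, and $m^{-1/2}|\sum_{j\in A}x_j|$ are at most $\log n$. On $G$, (\ref{expand}) gives
\[
\Big|\sum_{j\in A}(\ell_j-1)\Big|\le\gamma\sqrt m\log^2n+O(m\gamma^2\log^4n)\to0 ,
\]
so $q_A>0$ there for large $n$. By the tail bounds following (\ref{expand}),
\[
\int(q_A)_-\,dP_0\le\eps^{-1}\sum_{j\in A}P_j(G^c)=o(1/n).
\]

Let $Q_A$ have $P_0$-density proportional to $(q_A)_+$. This density is within $o(1/n)$ of $q_A$ in $L^1(P_0)$. For $j\in A$, the density of $(1-\eps)P_j+\eps Q_A$ is therefore within $o(1/n)$ of
\[
(1-\eps)\ell_j+\eps q_A=1-(1-\eps)\sum_{j'\in A\setminus\{j\}}(\ell_{j'}-1).
\]
The right side depends only on $A'=A\setminus\{j\}$.

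Fix $A'$. As $j$ ranges over its complement, the laws of the whole sample under the pairs $(A'\cup\{j\},j)$ are within $o(1)$ of each other in total variation. The average of $P(j\in\Mh)$ over these $j$ is thus at most $d/(p-m+1)+o(1)=o(1)$. Averaging over $A'$ is the same as averaging over all pairs $(A,j)$ with $j\in A$. So for some $A$, the average over $j\in A$ is $o(1)$. Take $Q=Q_A$. By Markov's inequality, at least half of the indices in $A$ have selection probability at most twice this average. \hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}

\subsection{Parts (a) and (b)}

For (a), take $k$ and $I$ from (\ref{info}), and put $R=O$ and $\sigma=k\sqrt{\eps/I}$. For (b), take them from (\ref{info}) with $u=1$, and put $R=\{1,\ldots,n\}$ and $\sigma=1$. In both cases let $\psi=[h]_k/\sqrt I$, and let $\gamma$ be the assumed lower bound on the signals. From the identity
\[
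(1-\eps)E_0\,h[h]_k=I-\eps k^2+k(1-\eps)E_0(|h|-k)_+
\]
and (\ref{info}), we obtain in both cases
\begin{equation}\label{budget}
\gamma(1-\eps)E_0[\psi h]=(1+\zeta)\,\eta\,(1+\sigma\sqrt{1-u}).
\end{equation}
Choose $0<\delta<u/3$ so small that
\begin{equation}\label{delta}
(1-\delta)(1+\zeta)(1+\sigma\sqrt{1-u})>1+\sigma\sqrt{1-u+4\delta}+3\delta .
\end{equation}
Put $t=\sqrt{1-u+4\delta}/\sigma$. Choose $B\ge1$ with $B\ge\max(1,t)k/\sqrt I$ and $P(|X_1|<B)>1-\delta/2$.

All weights then satisfy $|z_i|\le B\eta$, and for large $n$ all increments satisfy $|\Delta_{ij\pm}|\le2B^2\eta$. By (B2), $H/\{(\lambda+\nu)\log n\}\to\infty$, while $n$, $H$ and $\nu$ are $p^{o(1)}$. By (B1), (B3) and the definition of $I$,
\begin{equation}\label{norms}
\|\boldsymbol v\|^2\le2L(1+o_P(1)),\qquad \|\boldsymbol v_R\|^2\le2L(\sigma^2+o_P(1)).
\end{equation}

We argue conditionally on $\bb$, except when invoking (B3) and blindness. At a cost of $n\iota$ in probability, replace the columns $N^c$ of the observed data by those of the null data. We call the procedure on these data the \emph{real run}, and the procedure on the null data the \emph{null run}.

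\medskip\noindent\textbf{Step 1: Few scores are large.}
Since $Ee^{|\xi_i|/2}\le3$, we have $\sum_i|\xi_i|\le2n\log n$ except with probability $(3/n)^n\le e^{-n}$. Every potential starts at $2$. On this event, in either run, the main potential ends below $2+3nH\le4nH$, and each auxiliary potential ends below $4n^2H$. The final balances satisfy
\begin{equation}\label{balance}
A_{j\pm}\ge-L\pm\sum_if_iz_ig(x_{ij})-\tfrac12\|\boldsymbol z\|^2-\delta L .
\end{equation}
Thus every $j$ with
\begin{equation}\label{select}
|S_j|\ge L+\tfrac12\|\boldsymbol v\|^2+2\delta L
\end{equation}
contributes at least $\delta L$ to the main potential. There are at most $4nH/(\delta L)=d$ such indices, so all of them are selected.

\medskip\noindent\textbf{Step 2: The real run accepts every clean row.}
Fix $i\notin O$ and an account, and condition on $\omega$ and the past. As $\varphi$ is $1$-Lipschitz, the columns in $N$ change the potential by at most $4\nu B^2\eta\le H/2$.

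The function $x\mapsto\varphi(\log x)$ is concave, so $\varphi(A+\Delta)-\varphi(A)\le\varphi'(A)(e^\Delta-1)$. The remaining columns therefore change the potential by at most $F-W$, where
\[
W=\sum_{j\notin N,\pm}\varphi'(A_{j\pm}),\qquad F=\sum_{j\notin N,\pm}\varphi'(A_{j\pm})e^{\Delta_{ij\pm}} .
\]
The entries of row $i$ in $N^c$ are conditionally $N(0,\Sigma_{N^c})$. For standard normal $Z$ we have $Ee^{zg(Z)}\le E\cosh(zZ)=e^{z^2/2}$. Hence $EF\le(1-\delta\eta^2/4)W$.

Since $0<\varphi'\le1$, the squared Lipschitz constant of $F$ as a function of these entries is at most $8B^2\eta^2W$ for large $n$. Gaussian concentration gives, for $x>0$,
\[
P(F-W>x)\le\exp\Big\{-\frac{(x+\delta\eta^2W/4)^2}{16\lambda B^2\eta^2W}\Big\}\le\exp\Big\{-\frac{\delta x}{16\lambda B^2}\Big\}.
\]
Take $x=H/2$ for the main account, and $x=nH/2$ for each of the at most $2^n$ others. A union bound gives $P(\Xi_i>1)=o(1/n)$. Also $P(\xi_i<-2\log n)\le n^{-2}$. So all clean rows are accepted with probability tending to one.

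\medskip\noindent\textbf{Step 3: The decisions reveal little.}
Fix $\omega$, both data sets, and a common history $f_1,\ldots,f_{i-1}$. The balances and increments outside $N$ then agree in the two runs. Their values of $\Xi_i$ differ by at most $8\nu B^2\eta/H$, so their log-odds of acceptance differ by at most $16\nu B^2\eta(\log n)/H$.

Let $\Psi(x)=\log(1+e^x)$, for which $\Psi''\le1/4$. Bernoulli laws $P$ and $P^0$ with log-odds $x$ and $x_0$ satisfy
\[
\sum_{f=0,1}\frac{P(f)^2}{P^0(f)}=\exp\{\Psi(2x-x_0)-2\Psi(x)+\Psi(x_0)\}\le e^{(x-x_0)^2/4}.
\]
Now let $P$ and $P^0$ be the joint laws of $\omega$, both data sets and $(f_i)$, when the decisions come from the real and the null run respectively. Iterating over the rows bounds the second moment of $dP/dP^0$ under $P^0$ by
\[
\exp\{128\,\nu^2B^4L\log^2n/H^2\}=p^{o(1)}.
\]
By the Cauchy--Schwarz inequality, every event $\mathcal A$ satisfies
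\begin{equation}\label{transfer}
P(\mathcal A)\le p^{o(1)}P^0(\mathcal A)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: The contribution of the outliers.}
Put
\[
S^0_j=\sum_{i\in R}f_iv_ig(x^0_{ij}),\qquad \Gamma=\frac t2\|\boldsymbol v_R\|^2+\frac{(1-u+4\delta)L}{t}.
\]
Consider the null run and apply (\ref{balance}) to the account $t\boldsymbol v_R$. If $|S^0_j|\ge\Gamma$, then $j$ contributes at least $p^{-(u-3\delta)}$ to its potential. By Step 1,
\[
\sum_jP^0(|S_j^0|\ge\Gamma\mid\omega)\le4n^2Hp^{u-3\delta}+pe^{-n}\le p^{u-2\delta}
\]
for large $n$. The set
\[
\mathcal E=\{j:P^0(|S_j^0|\ge\Gamma\mid\omega)>p^{-\delta}\}
\]
is a function of $\omega$ alone and has at most $p^{u-\delta}$ elements. By blindness, it misses $\M$ with probability tending to one.

Under $P^0$, some $j\in\M\setminus\mathcal E$ has $|S^0_j|\ge\Gamma$ with probability at most $\nu p^{-\delta}$. By (\ref{transfer}), this probability also tends to zero when the decisions come from the real run.

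The two data sets agree on the rows in $O$. When all clean rows are accepted, we therefore have
\[
\sum_{i\in O}f_iv_ig(x_{ij})=S^0_j-\sum_{i\in R\setminus O}v_ig(X^0_{ij}).
\]
By Hoeffding's inequality, the last sum exceeds $\delta L$ in absolute value with probability at most $2p^{-\delta^2/(4B^4)}$. Using (\ref{norms}) and the choice of $t$, we conclude that, with probability tending to one,
\begin{equation}\label{outl}
\max_{j\in\M}\Big|\sum_{i\in O}f_iv_ig(x_{ij})\Big|\le2L\sigma\sqrt{1-u+4\delta}+\delta L+o_P(L).
\end{equation}

\medskip\noindent\textbf{Step 5: The contribution of the clean rows.}
Apply Lemma \ref{lem:signal} with a short interval around $\beta_0$, where $M'(\beta_0)=E_0[\psi h]>0$. For large $n$ and all $j\in\M$, it gives
\[
|E\,\psi(Y)g(X_j)|\ge(1-\tfrac34\delta)\,\gamma E_0[\psi h].
\]
The set $O$ is independent of the clean sample, and $n\eta^2=2L$. By (B3), (\ref{budget}) and Hoeffding's inequality, with probability tending to one,
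\[
\min_{j\in\M}\Big|\sum_{i\notin O}v_ig(x_{ij})\Big|\ge2L(1-\delta)(1+\zeta)(1+\sigma\sqrt{1-u})-\delta L .
\]
Subtracting (\ref{outl}) and using (\ref{delta}), we get $|S_j|\ge2L+4\delta L-o_P(L)$ for all $j\in\M$. By (\ref{norms}), condition (\ref{select}) then holds for all of them with probability tending to one.

The fast version updates $4p$ balances per row, so it takes $O(np)$ operations. \hfill$\square$

\subsection{Part (c)}

We use the following change of measure twice. Suppose that $J$ is uniform on $\{1,\ldots,p\}$, that some data have law $\mathbb P_j\ll\mathbb P_0$ given $J=j$, and that $\mathcal E$ is a set of at most $m$ indices computed from these data. Splitting according to the size of the likelihood ratio gives, for any $T>0$,
\begin{equation}\label{com}
P(J\in\mathcal E)\le\max_j\mathbb P_j\Big(\frac{d\mathbb P_j}{d\mathbb P_0}>T\Big)+\frac{Tm}{p}.
\end{equation}

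\medskip\noindent\textbf{The contamination.}
Let $\gamma=(1-\zeta)\gamma^*(\eps,u)$ and $\chi=\sqrt{(1-u)I/\eps}$. By (\ref{info}),
\[
q(y)=\frac{(1-\eps)(|h(y)|-k)_+}{\eps(k+\chi)}\,f_0(y)
\]
is a probability density. When the important index is $J=j$, generate each outlier by drawing $y\sim q$ and then $x_j\sim N(-\gamma\chi\,\mbox{sign}\,h(y),1)$. Its other covariates are independent standard normals.

\medskip\noindent\textbf{It is $u$-blind.}
The joint law of $O$ and the responses does not depend on $j$. Take as reference the law of $\omega$ in which all outlying covariates are standard normal. Given $O$ and the responses, the log-likelihood ratio under $J=j$ is $N(V/2,V)$, with
\[
V=|O|\gamma^2\chi^2\le\{2(1-u)+o_P(1)\}L .
\]
For $u'<u$, apply (\ref{com}) with $m=p^{u'}$ and $T=p^{1-(u+u')/2}$. Both terms tend to zero.

\medskip\noindent\textbf{Screening is impossible.}
Now take as reference the law $P_*$ of a row in which the covariates are standard normal and independent of the response, whose density is $\bar f=(1-\eps)f_0+\eps q$. Let $\ell$ be the likelihood ratio of one observed row under $J=j$, and let $G=\{|x_j|\le\log n,\ |h(y)|\le\log n\}$. The complement of $G$ has probability $O(n^{-2})$ under both laws.

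On $G$, by (\ref{expand}) and the analogous expansion for the normal shift,
\begin{align*}
\ell-1&=\gamma x_j\,\frac{(1-\eps)hf_0-\eps\chi\,\mbox{sign}(h)\,q}{\bar f}+O(\gamma^2\log^4n)\\
&=\gamma x_j[h(y)]_k+O(\gamma^2\log^4n).
\end{align*}
For the second equality, the fraction equals $h$ when $|h|\le k$. When $|h|>k$, it equals $\mbox{sign}(h)\,k(|h|+\chi)/(|h|+\chi)$.

Since $q$ is supported on $\{|h|>k\}$, we have $\int[h]_k^2\bar f=I$. Hence $E_*[(\ell-1)^21_G]\le(1+o(1))\gamma^2I$. As $\ell\to1$ uniformly on $G$, Taylor's theorem gives
\[
E_*[\ell^{1+\zeta}1_G]\le1+O(n^{-2})+(1+o(1))\,\zeta(1+\zeta)\gamma^2I/2 .
\]
Recall that $n\gamma^2I/2=(1-\zeta)^2L$. By Markov's inequality, the likelihood ratio of the whole sample exceeds $p^{1-\zeta}$ with probability, under $J=j$, at most
\[
O(n^{-1})+p^{-\zeta(1-\zeta)+\zeta(1+\zeta)(1-\zeta)^2+o(1)}=O(n^{-1})+p^{-\zeta^3(1-\zeta)+o(1)}\to0 .
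\]
Finally, (\ref{com}) with $T=p^{1-\zeta}$ gives $P(J\in\Mh)\le o(1)+dp^{-\zeta}\to0$. \hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Balakrishnan, S., Du, S. S., Li, J., and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. \textit{Proc COLT}.
\item Berbee, H. C. P. (1979). \textit{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, Amsterdam.
\item Bhatia, K., Jain, P., Kamalaruban, P., and Kar, P. (2017). Consistent robust regression. \textit{Adv Neural Inf Process Syst}, 30.
\item Bousquet, O., and Elisseeff, A. (2002). Stability and generalization. \textit{J Mach Learn Res}, 2, 499--526.
\item Canonne, C., Hopkins, S. B., Li, J., Liu, A., and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \textit{Proc FOCS}.
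\item Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \textit{Ann Stat}, 46, 1932--1960.
\item Chen, Y., Caramanis, C., and Mannor, S. (2013). Robust sparse regression under adversarial corruption. \textit{Proc ICML}.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. \textit{SIAM J Comput}, 48, 742--864.
\item Domingo, C., and Watanabe, O. (2000). MadaBoost: a modification of AdaBoost. \textit{Proc COLT}.
\item d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D., and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.
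\item Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \textit{Adv Neural Inf Process Syst}, 28.
\item Fan, J., and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \textit{J Royal Stat Soc B}, 70, 849--911.
\item Fan, J., and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. \textit{Ann Stat}, 38, 3567--3604.
\item Gao, C. (2020). Robust regression via multivariate regression depth. \textit{Bernoulli}, 26, 1139--1170.
\item Ghosh, A., Ponzi, E., Sandanger, T., and Thoresen, M. (2023). Robust sure independence screening for non-polynomial dimensional generalized linear models. \textit{Scand J Stat}, 50; arXiv:2005.12068.
\item Ghosh, A., and Thoresen, M. (2021). A robust variable screening procedure for ultra-high dimensional data. \textit{Stat Methods Med Res}, 30, 1816--1832.
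\item Ghosh, A., and Thoresen, M. (2026). Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \textit{Ann Math Stat}, 35, 73--101.
\item Li, G., Peng, H., Zhang, J., and Zhu, L. (2012). Robust rank correlation based screening. \textit{Ann Stat}, 40, 1846--1877.
\item Wang, X., and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. \textit{J Royal Stat Soc B}, 78, 589--611.
\end{list}

\end{document}
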